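# The exact rate of an online algorithm for learning gradients from nonidentical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient of a regression function can be learned online from successive pairs of independent samples whose marginal distributions drift towards a limit. We determine the best $L^2$ learning exponent of the last iterate of Dong's algorithm for this task, over all deterministic, horizon-independent sequences of step sizes, regularization parameters and bandwidths. Let the input space be a convex body containing the unit ball of $\mathbb R^n$, $n\ge2$, and let the gradient belong to the hypothesis space. Suppose that the marginals approach a positive Hölder density at the rate $t^{-b}$ in the dual of $C^s$. For inhomogeneous polynomial kernels, the best exponent is
$$\min\Big\{\frac2{n+6},\ \frac{4nb}{(n+1)(n+s)}\Big\}.$$
For Gaussian kernels, the supremum of the attainable exponents is given by the same formula with $n+10$ in place of $n+6$. This identifies exactly how much drift the algorithm tolerates, and disproves the dimension-free rate previously stated for it.

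2020 *Mathematics subject classification*: primary 68T05; secondary 62G08, 62L20.

*Keywords and phrases*: gradient learning, nonidentical sampling, online algorithm, lower bound.

## 1. Introduction

The partial derivatives of a regression function show which input variables affect the response and which of them act together. Mukherjee and Zhou [10] proposed estimating them in a reproducing kernel Hilbert space (RKHS), by fitting first-order Taylor expansions to nearby pairs of samples.

This approach has been extended to gradient descent [3], early stopping [6], manifolds [9] and sparse penalties [14]. These works give upper error bounds for batch methods with independent and identically distributed (i.i.d.) data. For example, Ye and Xie [14] obtain the $L^2$ exponent $1/(4n+16)$ for a $C^2$ kernel and a Lipschitz density in $\mathbb R^n$.

Smale and Zhou [11] studied online regression when the marginal distributions converge exponentially in the dual of a Hölder space $C^s$, and Hu and Zhou [7] allowed polynomial convergence. Dong [2] brought the exponential condition to gradient learning, with an algorithm that uses one new pair of samples at each step. Theorem 3.4 of [2] states a rate in the RKHS norm whose exponent can approach $1/12$ in any dimension. We know of no earlier lower bound for this algorithm.

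In this work, we find its best exponent when the marginals converge like $t^{-b}$. We consider the last iterate and allow arbitrary deterministic parameter sequences that do not depend on a time horizon. We assume that the domain is a convex body containing the unit ball in dimension $n\ge2$, the limiting density is positive and Hölder continuous, and the gradient lies in the hypothesis space. The best $L^2$ exponents are then
$$\min\Big\{\frac2{n+6},\gamma_b\Big\}\quad\text{and}\quad\min\Big\{\frac2{n+10},\gamma_b\Big\},\qquad\text{where }\gamma_b=\frac{4nb}{(n+1)(n+s)}.\tag{1.1}$$
The first holds for a class of smooth kernels of finite rank that includes the inhomogeneous polynomial kernels, and is sharp up to a constant factor. The second is a supremum, and holds for a class of smooth kernels of infinite rank that includes the Gaussian kernels. In particular, the rate stated in [2] is incorrect and cannot in general be recovered by retuning. These lower bounds concern this algorithm, not all estimators.

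The exponent $\gamma_b$ arises because the two members of a pair may have different distributions. Close pairs are rare, so a very small perturbation of the marginals can bias their orientation. As a result, the marginals must converge almost as fast as $t^{-1/2}$ to preserve the i.i.d. exponent in high dimension, although that exponent is only of order $1/n$.

Lower bounds valid for general horizon-independent step sizes are known for least squares [5] and nonsmooth convex optimization [8], where neither bandwidths nor drift occur. Ge et al. [5] also show that, with polynomially decaying steps, the last iterate loses more without strong convexity. This parallels the difference between our two cases. The number $2/(n+6)$ is Stone's minimax exponent [13] for the gradient of a $C^3$ function, whereas our lower bound for polynomial kernels holds for a single quadratic function. Our upper bounds use operator product estimates as in [11, 15] and an embedding argument of the kind used in [4].

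Section 2 describes the algorithm and the assumptions. Section 3 proves the upper and lower bounds, and Section 4 lists some remaining questions.

## 2. Notation and definitions

Let $n\ge2$, let $X\subset\mathbb R^n$ be a compact convex set containing the closed unit ball, and let $Y=[-M,M]$. Fix a probability measure $\rho_X$ on $X$ whose density $p$ is strictly positive and Hölder continuous with exponent $\vartheta\in(0,1]$. We write $\|\cdot\|_2$ for the norm of $L^2(\rho_X)$. Fix $0<s\le1$, and equip $C^s(X)$ with the sum of the supremum norm and the Hölder seminorm. Distances between measures are taken in its dual.

For a Mercer kernel $K$, let $\mathcal H=\mathcal H_K^n$ be the $n$-fold product of its RKHS, with inner product $\langle\cdot,\cdot\rangle$, and put $K_x=K(x,\cdot)$. Let $\mathcal G$ be the closed subspace of $\mathcal H$ consisting of gradients. We assume the following throughout.

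- **(K1)** $K$ is the restriction of a $C^\infty$ Mercer kernel on a neighbourhood of $X$.
- **(K2)** The map $x\mapsto x$ lies in the $C^2(X)$ closure of $\mathcal G$.

The kernels $(1+x\cdot u)^k$, $k\ge1$, satisfy both conditions and have $\dim\mathcal H<\infty$. The RKHS of the Gaussian kernel $e^{-a|x-u|^2}$ contains $P(x)e^{-a|x|^2}$ for every polynomial $P$ [12, Section 4.4]. Hence $\dim\mathcal G=\infty$ for this kernel, and (K2) follows by taking for $P$ the Taylor polynomials of $e^{a|x|^2}|x|^2/2$.

By (K1), $\mathcal H$ embeds continuously in every $C^k(X)$ [12, Corollary 4.36]. Sobolev embedding and interpolation [1, Chapters 4 and 5] therefore give
$$\|\mathbf h\|_{C^1}\le C_\nu\|\mathbf h\|_2^{1-\nu}\|\mathbf h\|_{\mathcal H}^{\nu}\qquad(\mathbf h\in\mathcal H,\ 0<\nu<1).\tag{2.1}$$

**Definition 2.1.** A *stream* is a sequence of independent samples $(x_t,y_t)\in X\times Y$ with a common conditional distribution of $y$ given $x$, whose regression function satisfies $\nabla f_\rho\in\mathcal H$. For $0<b<\infty$, the class $\mathcal P_b$ consists of the streams whose marginals satisfy
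$$\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}=O(t^{-b}).$$
The class $\mathcal P_\infty$ is defined by exponential convergence, and we put $\gamma_\infty=\infty$.

**Definition 2.2.** A *tuning* is a deterministic sequence $(\eta_t,\lambda_t,\sigma_t)_{t\ge1}$ with $\eta_t>0$, $\lambda_t\ge0$ and $\sigma_t>0$. The algorithm of [2] starts from $\mathbf f_1=0$ and sets
$$\mathbf f_{t+1}=\mathbf f_t-\eta_t\big[w\{y_{2t-1}-y_{2t}+\mathbf f_t(x)\cdot v\}vK_x+\lambda_t\mathbf f_t\big].\tag{2.2}$$
Here, and in every expression belonging to step $t$,
$$x=x_{2t-1},\quad u=x_{2t},\quad v=u-x,\quad\sigma=\sigma_t,\quad w=e^{-|v|^2/2\sigma^2}.$$

Normalizing $w$ by a power of $\sigma_t$ amounts to another tuning. We write
$$\mathbf e_t=\mathbf f_t-\nabla f_\rho,\qquad\bar\sigma=\min\{\sigma,1\},\qquad\tau_t=\eta_t\bar\sigma_t^{\,n+2}.$$
The number $\tau_t$ is the effective step size. For a set $I$ of steps, put $S(I)=\sum_{t\in I}\tau_t$, and let $S_T=S([T,2T))$. Positive constants $c,C$ may change from line to line. They may depend on the fixed setting, stream and tuning, but not on time indices or on the parameters $\sigma,\delta,d$ below.

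For a smooth function $f$, let $R(x,u)=f(u)-f(x)-\nabla f(x)\cdot v$. With $f=f_\rho$ and $\Delta_t=y_{2t}-f_\rho(u)-y_{2t-1}+f_\rho(x)$, equation (2.2) becomes
$$\mathbf e_{t+1}-\mathbf e_t=\eta_tw\{R+\Delta_t-\mathbf e_t(x)\cdot v\}vK_x-\eta_t\lambda_t\mathbf f_t.\tag{2.3}$$
For measures $\mu,\mu'$ and a bandwidth $\sigma$, define
$$A(\mathbf e,\mathbf h)=\iint w\,(\mathbf e(x)\cdot v)(\mathbf h(x)\cdot v)\,d\mu(x)\,d\mu'(u),$$
$$B(\mathbf h)=\iint w\,R(x,u)\,(\mathbf h(x)\cdot v)\,d\mu(x)\,d\mu'(u).$$
A subscript $t$ indicates the two marginals and the bandwidth of step $t$. The means $\bar{\mathbf e}_t=\mathbb E\mathbf e_t$ and $\bar{\mathbf f}_t=\mathbb E\mathbf f_t$ satisfy
$$\langle\bar{\mathbf e}_{t+1}-\bar{\mathbf e}_t,\mathbf h\rangle=\eta_t\{B_t(\mathbf h)-A_t(\bar{\mathbf e}_t,\mathbf h)\}-\eta_t\lambda_t\langle\bar{\mathbf f}_t,\mathbf h\rangle.\tag{2.4}$$
Since $X$ is convex and $p$ is bounded above and below, for each fixed $k\ge0$,
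$$c\bar\sigma^{n+k}\le\int_Xw|v|^k\,d\rho_X(u)\le C\bar\sigma^{n+k}\qquad(x\in X).\tag{2.5}$$

If $\mu=\mu'$, exchanging $x$ and $u$ gives
$$B(\mathbf h)=\frac12\iint w\Psi_{f,\mathbf h}\,d\mu\,d\mu,\qquad\Psi_{f,\mathbf h}=\{R(x,u)\mathbf h(x)-R(u,x)\mathbf h(u)\}\cdot v.\tag{2.6}$$
With $\phi(r)=f(x+rv)$, we have $R(x,u)-R(u,x)=-\int_0^1r(1-r)\phi'''(r)\,dr$. Consequently,
$$|\Psi_{f,\mathbf h}|\le C\|\nabla f\|_{C^2}\|\mathbf h\|_{C^1}|v|^4.\tag{2.7}$$

Finally, define a positive, compact and injective operator $L$ on $\mathcal H$, and a possibly infinite dual norm, by
$$\langle L\mathbf e,\mathbf h\rangle=(2\pi)^{n/2}\int_X\mathbf e\cdot\mathbf h\,p^2\,dx,\qquad\|\mathbf e\|_*=\sup_{\mathbf h\in\mathcal H,\ \|\mathbf h\|_{C^1}\le1}\langle\mathbf e,\mathbf h\rangle.$$
Note that $\|\mathbf e\|_{\mathcal H}\le C\|\mathbf e\|_*$ and $\|vK_x\|_*\le|v|$.

## 3. Main results

We begin with the error caused by changing the marginals. The marginals may have atoms, but the second term of the following bound is independent of the bandwidth.

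**Theorem 3.1.** *Let $0<\sigma\le1$, and let $\mu,\mu'$ be probability measures within distance $\delta\in(0,2]$ of $\rho_X$. Let $\Phi$ be a smooth function on $X\times X$ such that*
$$|\partial_x^\alpha\partial_u^{\alpha'}\Phi(x,u)|\le\sigma^{-|\alpha|-|\alpha'|}e^{-|u-x|/\sigma}\qquad(|\alpha|,|\alpha'|\le1).$$
*Then*
$$\Big|\iint\Phi\,d(\mu\otimes\mu'-\rho_X\otimes\rho_X)\Big|\le C\big(\delta\sigma^{n-s}+\delta^{2n/(n+s)}\big).$$

*Proof.* A function bounded by $1$ with Lipschitz constant at most $1/\ell$, where $0<\ell\le2$, has $C^s$ norm at most $4\ell^{-s}$. Write the difference of product measures as
$$(\mu-\rho_X)\otimes\rho_X+\rho_X\otimes(\mu'-\rho_X)+(\mu-\rho_X)\otimes(\mu'-\rho_X).$$
Integrating $\Phi$ in one variable against $\rho_X$ leaves a function bounded by $C\sigma^n$, with Lipschitz constant at most $C\sigma^{n-1}$. The first two terms therefore contribute at most $C\delta\sigma^{n-s}$.

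For the third term, let $Q_i=\sigma(i+[-1,1]^n)$ for $i\in\mathbb Z^n$. Let $a_i$ be the supremum of $\int\phi\,d(\mu-\rho_X)$ over functions $\phi$ on $X$ that vanish outside $Q_i$, are bounded by $1$ and have Lipschitz constant at most $1/\sigma$. Define $a_i'$ in the same way for $\mu'$. We claim that any set $J$ of $N$ indices satisfies
$$\sum_{i\in J}a_i\le C\delta\ell^{-s},\qquad\text{where }\ell=(\delta/N)^{1/(n+s)}.\tag{3.1}$$

The cubes have bounded overlap. Summing their test functions thus gives $\sum_Ja_i\le C\delta\sigma^{-s}$, which proves (3.1) if $\ell\le\sigma$. If $\ell>\sigma$, put $Q=\bigcup_{i\in J}Q_i$ and test $\mu-\rho_X$ against $(1-\operatorname{dist}(\cdot,Q)/\ell)_+$. This gives
$$\sum_{i\in J}a_i\le C(\mu+\rho_X)(Q)\le C(N\ell^n+\delta\ell^{-s}),$$
and (3.1) follows since $N\ell^n=\delta\ell^{-s}$.

By (3.1), the $N$th largest $a_i$ is at most $C(\delta/N)^{n/(n+s)}$. Since $n>s$, we obtain $\sum_ia_i^2\le C\delta^{2n/(n+s)}$, and likewise for $a_i'$.

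Take a smooth partition of unity $\chi_i(x)=\chi(x/\sigma-i)$ subordinate to the cubes. Applying the definition of $a_j'$ to $\chi_i(x)\chi_j(u)\Phi(x,u)$ and to its first derivatives in $x$, and then the definition of $a_i$, yields
$$\Big|\iint\chi_i(x)\chi_j(u)\Phi(x,u)\,d(\mu-\rho_X)(x)\,d(\mu'-\rho_X)(u)\Big|\le Ce^{-|i-j|}a_ia_j'.$$
Sum over $i,j$, using the Cauchy–Schwarz inequality for each fixed $i-j$. This completes the proof. □

This estimate gives the upper bounds in (1.1).

**Proposition 3.2.** *Let $0<\gamma\le\gamma_b$, and take $\lambda_t=0$, $\sigma_t=t^{-\gamma/2}$ and $\eta_t=\tau_t\sigma_t^{-n-2}$. The following hold on every stream in $\mathcal P_b$.*

(i) *If $\dim\mathcal H<\infty$, $\gamma\le2/(n+6)$ and $\tau_t=\|L^{-1}\|/t$, then $\mathbb E\|\mathbf e_t\|_{\mathcal H}^2=O(t^{-2\gamma})$.*

(ii) *If $\gamma\le2/(n+10)$ and $\tau_t=t^{2\gamma-1}/\|L\|$, then $\mathbb E\|\mathbf e_t\|_{C^1}^2=O(t^{-2\gamma'})$ for every $\gamma'<\gamma$.*

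*Proof.* The marginals at step $t$ are within distance $C\sigma_t^{(n+1)(n+s)/(2n)}$ of $\rho_X$. Since
$$(n+1)(n+s)-2n(1+s)=(n-1)(n-s)\ge0,$$
the bound in Theorem 3.1 is $O(\sigma_t^{n+1})$. If $\mathbf e,\mathbf h\in\mathcal H$ have $C^1$ norm at most one, that theorem applies to constant multiples of
$$\sigma^{-2}w|v|^2,\qquad\sigma^{-2}w(\mathbf e(x)\cdot v)(\mathbf h(x)\cdot v),\qquad\sigma^{-3}wR\,\mathbf h(x)\cdot v.$$
For the last function, we use that $R$, its first derivatives and its mixed derivatives are $O(|v|^2)$, $O(|v|)$ and $O(1)$, respectively.

The integrals of the first and third functions against $\rho_X\otimes\rho_X$ are bounded by (2.5)–(2.7). For the second, substitute $u=x+\sigma z$ and use $\int_X|p(x+v)-p(x)|\,dx\le C|v|^\vartheta$, where $p$ is extended by zero. We obtain $\mathbb E(w|v|^2)\le C\sigma_t^{n+2}$ and
$$|B_t(\mathbf h)|\le C\sigma_t^{n+4}\|\mathbf h\|_{C^1},\qquad|A_t(\mathbf e,\mathbf h)-\sigma_t^{n+2}\langle L\mathbf e,\mathbf h\rangle|\le C\sigma_t^{n+2+\vartheta}\|\mathbf e\|_{C^1}\|\mathbf h\|_{C^1}.$$

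Let $\mathbb E_t$ denote expectation conditional on the steps before $t$. Put $\mathbf d_t=\mathbf e_{t+1}-\mathbf e_t$ and $a=\gamma\vartheta/2$. By (2.3),
$$\begin{gathered}\mathbb E_t\mathbf d_t=\tau_t(\mathbf r_t-L\mathbf e_t),\qquad\|\mathbf r_t\|_*\le C(t^{-\gamma}+t^{-a}\|\mathbf e_t\|_{C^1}),\\ \mathbb E_t\|\mathbf d_t\|_*^2\le C\tau_t^2\sigma_t^{-n-2}(1+\|\mathbf e_t\|_{C^1}^2).\end{gathered}\tag{3.2}$$

(i) Here $\tau_t^2\sigma_t^{-n-2}\le Ct^{-1-2\gamma}$. Expanding $\|\mathbf e_t+\mathbf d_t\|_{\mathcal H}^2$ and using Young's inequality gives, for large $t$,
$$\mathbb E\|\mathbf e_{t+1}\|_{\mathcal H}^2\le(1-1/t)\,\mathbb E\|\mathbf e_t\|_{\mathcal H}^2+Ct^{-1-2\gamma}.$$
Multiply by $t$ and sum, noting that $2\gamma<1$.

(ii) Fix $0<\nu\le a/2$ and put $|\mathbf h|_\nu=\|L^{1/2-\nu}\mathbf h\|_{\mathcal H}$. Let $\mathbf h_j$ be the spectral component of $\mathbf h$ for the interval $(2^{-j-1}\|L\|,2^{-j}\|L\|]$. By (2.1),
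$$\|\mathbf h_j\|_{C^1}\le C2^{-j(1-\nu)/2}\|\mathbf h_j\|_{\mathcal H}\le C2^{-j\nu/2}|\mathbf h|_\nu.$$
Summing over $j\ge0$ gives $\|\mathbf h\|_{C^1}\le C|\mathbf h|_\nu$.

Put $\Pi_{k,t}=\prod_{j=k+1}^t(\mathrm{Id}-\tau_jL)$ and $W_{k,t}=1+\sum_{j=k+1}^t\tau_j$. The spectral theorem gives $\|L^q\Pi_{k,t}\|\le CW_{k,t}^{-q}$ for $0<q\le1$. By duality,
$$|\Pi_{k,t}\mathbf r|_\nu\le C\|L^{1-2\nu}\Pi_{k,t}\|\,\|\mathbf r\|_*\le CW_{k,t}^{-1+2\nu}\|\mathbf r\|_*.$$
Iteration yields
$$\mathbf e_{t+1}=\Pi_{0,t}\mathbf e_1+\sum_{k\le t}\tau_k\Pi_{k,t}\mathbf r_k+\sum_{k\le t}\Pi_{k,t}(\mathbf d_k-\mathbb E_k\mathbf d_k).$$
The terms of the last sum are orthogonal in mean square, and $\tau_k\sigma_k^{-n-2}\le Ck^{-2\gamma}$. With $D_t=(\mathbb E|\mathbf e_t|_\nu^2)^{1/2}$ and $V_{k,t}=\tau_kW_{k,t}^{-1+2\nu}$, it follows from (3.2) that
$$D_{t+1}\le CW_{0,t}^{-1/2+\nu}+C\sum_{k\le t}V_{k,t}(k^{-\gamma}+k^{-a}D_k)+C\Big(\sum_{k\le t}V_{k,t}k^{-2\gamma}(1+D_k^2)\Big)^{1/2}.$$

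For $0\le k\le t/2$, we have $W_{k,t}\asymp t^{2\gamma}$. Comparison with an integral gives $\sum_{k\le t}V_{k,t}\le CW_{0,t}^{2\nu}$. Splitting at $k=t/2$ and using $4\gamma<1$, we find
$$\sum_{k\le t}V_{k,t}k^{-q}\le Ct^{-q+4\gamma\nu}\log(2t)\le Ct^{-q+\nu}\qquad(0\le q\le2\gamma).$$
Thus $D_t^*=\max_{k\le t}k^{\gamma-\nu}D_k$ satisfies $(t+1)^{\gamma-\nu}D_{t+1}\le C+Ct^{-\nu/2}D_t^*$, so $D_t^*$ is bounded. Since $\nu$ can be arbitrarily small, (ii) follows. □

For the lower bounds, we need a direction in which the Taylor remainder and the regularization bias the iterates the same way. This prevents a tuning from cancelling one bias against the other.

**Lemma 3.3.** *There exist a function $F$ with $\nabla F\in\mathcal G$ and $|F|\le M/2$, a field $\mathbf g\in\mathcal H$ and a point $x_0$ with $|x_0|\le1/4$, such that:*

(i) *$\langle\nabla F,\mathbf g\rangle>0$, and $|\langle\mathbf h,\mathbf g\rangle|\le C\|\mathbf h\|_2$ for all $\mathbf h\in\mathcal H$;*

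(ii) *$\mathbf g(x_0)=0$, and $\|D\mathbf g-\mathrm{Id}\|\le1/4$ on $X$;*

(iii) *the remainder of $F$ satisfies $R\ge c|v|^2$, and $\Psi_{F,\mathbf g}\le-c|v|^4$.*

*Proof.* If $f(x)=|x|^2/2$ and $\mathbf h(x)=x$, then $R=|v|^2/2$ and $\Psi_{f,\mathbf h}=-|v|^4/2$. By (K2), choose $\nabla F_0\in\mathcal G$ close to the identity map in $C^2$. Since $L$ has dense range, we can choose $\mathbf g$ in that range and close to $\nabla F_0$ in $\mathcal H$.

If both approximations are close enough, then (i) holds for $F_0$, as does the derivative bound in (ii). So does (iii), by (2.7) and the bilinearity of $\Psi$. Moreover, $x\mapsto x-\mathbf g(x)$ is a contraction of the closed ball of radius $1/4$ into itself, and we take $x_0$ to be its fixed point. Finally, let $F$ be a small positive multiple of $F_0$. □

Let $P_0$ be the i.i.d. stream with marginal $\rho_X$ and responses
$$y_t=F(x_t)+\tfrac M2\varepsilon_t,\tag{3.3}$$
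where the $\varepsilon_t$ are independent uniform signs, independent of the inputs. Convergence on this one stream already constrains the tuning severely.

**Proposition 3.4.** *Suppose that, on $P_0$, a tuning gives $\mathcal E_T:=\sup_{t\ge T}\mathbb E\|\mathbf e_t\|_2=O(T^{-\gamma})$ for some $\gamma>0$. Then:*

(i) *for large $T$ and every finite interval of integers $I\subset[T,\infty)$,*
$$\sum_{t\in I}(\tau_t\bar\sigma_t^2+\eta_t\lambda_t)\le C\mathcal E_T(1+S(I));$$

(ii) *$\eta_t\bar\sigma_t^{n+1}\to0$, $\tau_t\to0$ and $\eta_t\lambda_t\to0$;*

(iii) *$\limsup_{T\to\infty}S_T>0$;*

(iv) *for every $a\in(0,1]$, there is $c_a>0$ such that $T\ge c_aS_T\mathcal E_T^{-(n+6)/2}$ whenever $T$ is large and $S_T\ge a$.*

*Proof.* (i) Put $\xi_t=\langle\mathbf e_t,\mathbf g\rangle$ and
$$Z_I=\sum_{t\in I}\eta_t\{w(R+\Delta_t)\,\mathbf g(x)\cdot v-\lambda_t\langle\nabla F,\mathbf g\rangle\}.$$
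For $I=[t_1,t_2)$, summing (2.3) gives
$$Z_I=\xi_{t_2}-\xi_{t_1}+\sum_{t\in I}\eta_t\{w(\mathbf e_t(x)\cdot v)(\mathbf g(x)\cdot v)+\lambda_t\xi_t\}.$$
The error $\mathbf e_t$ is independent of the $t$th pair. Hence (2.5) and Lemma 3.3(i) imply that
$$\mathbb E|Z_I|\le C\mathcal E_T\Big(1+S(I)+\sum_{t\in I}\eta_t\lambda_t\Big).$$
On the other hand, (2.5), (2.6) and Lemma 3.3 give
$$-\mathbb EZ_I\ge c\sum_{t\in I}(\tau_t\bar\sigma_t^2+\eta_t\lambda_t).$$
Since $\mathcal E_T\to0$, the regularization term in the upper bound can be absorbed. This proves (i), and also that $\mathbb E|Z_I|\le C\mathcal E_T(1+S(I))$.

(ii) We next bound $\mathbb E|Z_I|$ from below using the noise. Given the inputs, $Z_I$ is a constant plus a linear combination of independent signs. Symmetry and Khintchine's inequality give
$$\mathbb E|Z_I|\ge c\,\mathbb E\Big(\sum_{t\in I}\zeta_t^2\Big)^{1/2},\qquad\zeta_t=\eta_tw|\mathbf g(x)\cdot v|.$$
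Let $\chi_t$ be the indicator of $|v|\le\bar\sigma_t$. Then $\mathbb E\chi_t\le C\bar\sigma_t^n$. Also $\mathbb E(\zeta_t\chi_t)\ge c\eta_t\bar\sigma_t^{n+1}$, as is seen by restricting to $1/2\le|x|\le3/4$ and $|v|\le\bar\sigma_t/4$, where $|\mathbf g(x)|\ge3/16$.

For $\ell>0$, let $J=\{t\in I:\bar\sigma_t\le\ell\}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{t\in I}\zeta_t^2\Big)^{1/2}\ge\sum_{t\in J}\zeta_t\chi_t\Big(1+\sum_{k\in J\setminus\{t\}}\chi_k\Big)^{-1/2}.$$
Taking expectations, and using independence and Jensen's inequality, we arrive at
$$\sum_{t\in J}\eta_t\bar\sigma_t^{n+1}\le C\mathcal E_T(1+S(I))(1+|I|\ell^n)^{1/2}.\tag{3.4}$$
Take $I=\{T\}$ and $\ell=1$. Since $\tau_T\le\eta_T\bar\sigma_T^{n+1}$, the first two limits in (ii) follow. The third follows from (i).

(iii) Suppose that $S_T\to0$. Summing over dyadic intervals and using (i), we obtain $\sum_{k\le t}(\tau_k+\eta_k\lambda_k)=o(\log t)$. Fix a large $t_0$ and put
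$$\psi=\varepsilon_{2t_0}\operatorname{sign}\{\mathbf g(x_{2t_0-1})\cdot(x_{2t_0}-x_{2t_0-1})\},\qquad\mathbf q_t=\mathbb E(\psi\mathbf e_t).$$
Then $\langle\mathbf q_{t_0+1},\mathbf g\rangle=(M/2)\mathbb E\zeta_{t_0}>0$. The variable $\psi$ has mean zero and is independent of later pairs. Thus, for $t>t_0$,
$$\mathbf q_{t+1}=(1-\eta_t\lambda_t)\mathbf q_t-\eta_t\mathbb E\{w(\mathbf q_t(x)\cdot v)vK_x\},$$
so that $\|\mathbf q_{t+1}\|_2\ge(1-\eta_t\lambda_t-C\tau_t)\|\mathbf q_t\|_2$. By (ii), these factors exceed $1/2$ if $t_0$ is large. Therefore $\mathcal E_t\ge\|\mathbf q_t\|_2\ge t^{-o(1)}$, a contradiction.

(iv) Let $I\subset[T,2T)$ be an interval with $a\le S(I)\le2a$, and take $\ell^2=C_1\mathcal E_T/a$. If $C_1$ is large enough, (i) gives $S(I\setminus J)\le a/2$. The left side of (3.4) is then at least $a/(2\ell)$, whence
$$1\le C_a\mathcal E_T^3(1+|I|\mathcal E_T^{n/2}).$$
For large $T$, this forces $|I|\ge c_a\mathcal E_T^{-(n+6)/2}$. Since $\tau_t\le a$ eventually, a greedy partition of $[T,2T)$ produces at least $S_T/(3a)$ disjoint intervals of this kind when $S_T\ge a$. Adding their lengths proves (iv). □

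When the space of gradients is infinite-dimensional, the effective steps must be much larger.

**Proposition 3.5.** *Let $\dim\mathcal G=\infty$ and $\gamma>0$.*

(i) *No tuning gives $\mathbb E\|\mathbf e_t\|_{\mathcal H}=O(t^{-\gamma})$ on every i.i.d. stream with marginal $\rho_X$.*

(ii) *If a tuning gives $\mathbb E\|\mathbf e_t\|_2=O(t^{-\gamma})$ on every such stream, then, for every $\omega<2\gamma$, we have $S_T>T^\omega$ for infinitely many $T$.*

*Proof.* For i.i.d. inputs, (2.4) defines linear maps $U_t:\mathcal G\to\mathcal H$ with $U_t\nabla f_\rho=\bar{\mathbf f}_t$. By induction, $\|U_t\mathbf h\|_{\mathcal H}\le C_t\|\mathbf h\|_{C(X)}$, so each $U_t$ is compact by the Arzelà–Ascoli theorem. The inclusion $\iota:\mathcal G\to\mathcal H$ is not compact. Hence no subsequence of $U_t$ converges to $\iota$ in operator norm.

Every $\mathbf h\in\mathcal G$ has a positive multiple that is the gradient of the regression function of a noiseless i.i.d. stream. A tuning as in (i) would therefore give $\|U_t-\iota\|=O(t^{-\gamma})$ by the uniform boundedness principle. This proves (i).

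Under the hypothesis of (ii), the same principle gives $\|U_t\mathbf h-\mathbf h\|_2\le Ct^{-\gamma}$ uniformly on the unit ball of $\mathcal G$. If (ii) fails, then $S_T=O(T^\omega)$ for some $\omega\in(\gamma,2\gamma)$. For $\mathbf h$ in that ball, (2.4)–(2.7) give
$$\|U_{t+1}\mathbf h\|_*\le|1-\eta_t\lambda_t|\,\|U_t\mathbf h\|_*+C\tau_t(\bar\sigma_t^2+t^{-\gamma}).$$
By Proposition 3.4(i) and (ii), summation over dyadic intervals yields $\|U_t\mathbf h\|_*\le Ct^{\omega-\gamma}$. Put $\mathbf k=U_{2T}\mathbf h-U_T\mathbf h$. By (2.1),
$$\|\mathbf k\|_{\mathcal H}^2\le\|\mathbf k\|_*\|\mathbf k\|_{C^1}\le CT^{\omega-2\gamma+\nu\gamma}\|\mathbf k\|_{\mathcal H}^\nu.$$
For small $\nu$, the power of $T$ is negative. Thus $\sum_j\|U_{2^{j+1}}-U_{2^j}\|<\infty$, and $U_{2^j}$ converges in operator norm. Convergence in $L^2$ identifies the limit as $\iota$, a contradiction. □

It remains to construct the drifting marginals. The following lemma forces a relative bias of order $d$ at every bandwidth. For small bandwidths, it adds two close pairs of atoms pointing towards each other. Their contributions to the bias $B$ add, while their contributions to the restoring term $A$ nearly cancel.

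**Lemma 3.6.** *Let $F$ and $\mathbf g$ be as in Lemma 3.3. For all sufficiently small $d>0$ and every $\sigma>0$, there are probability measures $\mu,\mu'\ge\rho_X/2$ within distance $Cd^{(n+1)(n+s)/(4n)}$ of $\rho_X$ such that, with $f=F$,*
$$B(\mathbf g)\le-cd\,\bar\sigma^{n+2},\qquad|A(\mathbf e,\mathbf g)|\le C\bar\sigma^{n+2}\|\mathbf e\|_{C^1}\quad(\mathbf e\in\mathcal H).$$

*Proof.* If $\sigma^2\ge d$, take $\mu=\mu'=\rho_X$ and use (2.5), (2.6) and Lemma 3.3(iii). Now let $\sigma^2<d$, and define $r,m>0$ by
$$r=\tfrac14\min\{1,\sigma/d\},\qquad m^2=\frac{d\sigma^{n-1}}r=4\max\{d\sigma^{n-1},d^2\sigma^{n-2}\}.$$
Since $n\ge2$, for small $d$ we have
$$2\sigma\le r,\qquad\sigma^{n+1}\le m^2\le4d^{(n+1)/2},\qquad\sigma^n/m\le d^{1/4},$$
$$m^2\sigma^3r=d\sigma^{n+2},\qquad m^2\sigma^2r^2\le\sigma^{n+2}.\tag{3.5}$$

With $\mathbf a=(1,0,\dots,0)^T$, put $x_\pm=x_0\pm r\mathbf a$ and $u_\pm=x_0\pm(r-\sigma)\mathbf a$. Let $\pi_\pm$ be the restriction of $\rho_X/4$ to a ball about $x_\pm$, chosen so that $\pi_\pm$ has mass $m$. The radii are at most $Cm^{1/n}$. Define
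$$\tilde\rho=\rho_X-\pi_+-\pi_-,\qquad\mu=\tilde\rho+m(\delta_{x_+}+\delta_{x_-}),\qquad\mu'=\tilde\rho+m(\delta_{u_+}+\delta_{u_-}),$$
where $\delta_z$ is the unit mass at $z$. Then $\tilde\rho\ge\rho_X/2$. As $\sigma\le m^{1/n}$, each of $\mu,\mu'$ is obtained from $\rho_X$ by moving mass $2m$ through a distance at most $Cm^{1/n}$. Its distance from $\rho_X$ is thus at most $Cm^{1+s/n}\le Cd^{(n+1)(n+s)/(4n)}$.

Consider $B(\mathbf g)$. The contribution of $\tilde\rho\otimes\tilde\rho$ is nonpositive, by (2.6) and Lemma 3.3(iii). In a term pairing an atom with $\tilde\rho$, we have $|\mathbf g(x)|\le C(r+|v|)$. The absolute value of such a term is therefore at most
$$Cm\sigma^{n+3}r\le Cd^{1/4}m^2\sigma^3r.$$
In a term pairing two atoms, $x=x_\pm$ and $v=\mp\ell\mathbf a$ with $\ell\in\{\sigma,2r-\sigma\}$. Lemma 3.3(ii) gives $\mathbf g(x)\cdot v\le-3r\ell/4$, and $R\ge c\ell^2$. So all four of these terms are negative, and those with $\ell=\sigma$ are at most $-cm^2\sigma^3r$. For small $d$, the bound on $B(\mathbf g)$ follows from (3.5).

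In $A(\mathbf e,\mathbf g)$, the terms involving $\tilde\rho$ are bounded by $C\sigma^{n+2}\|\mathbf e\|_{C^1}$. With the superscript $1$ denoting the first coordinate, the four remaining terms sum to
$$m^2\{\mathbf e^1(x_+)\mathbf g^1(x_+)+\mathbf e^1(x_-)\mathbf g^1(x_-)\}\sum_{\ell\in\{\sigma,2r-\sigma\}}\ell^2e^{-\ell^2/2\sigma^2}.$$
The last sum is at most $2\sigma^2$. The expression in braces equals
$$\{\mathbf e^1(x_+)-\mathbf e^1(x_-)\}\mathbf g^1(x_+)+\mathbf e^1(x_-)\{\mathbf g^1(x_+)+\mathbf g^1(x_-)\}.$$
This is $O(r^2\|\mathbf e\|_{C^1})$, because $\mathbf g\in C^2$ and $\mathbf g(x_0)=0$. Another application of (3.5) completes the proof. □

We can now prove our principal result.

**Theorem 3.7.** *Under the assumptions of Section 2, let $0<b\le\infty$ and let $\gamma_b$ be given by (1.1).*

(a) *Suppose that $\dim\mathcal H<\infty$, and put $\gamma^*=\min\{2/(n+6),\gamma_b\}$. There is a tuning for which*
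$$\mathbb E\|\mathbf f_t-\nabla f_\rho\|_2=O(t^{-\gamma^*})$$
*on every stream in $\mathcal P_b$. For every tuning, there is a stream in $\mathcal P_b$ on which*
$$\limsup_{t\to\infty}t^{\gamma^*}\,\mathbb E\|\mathbf f_t-\nabla f_\rho\|_2>0.$$
*Both statements also hold in the norm of $\mathcal H$.*

(b) *Suppose that $\dim\mathcal G=\infty$, and put $\gamma^*=\min\{2/(n+10),\gamma_b\}$. There is a tuning for which*
$$\mathbb E\|\mathbf f_t-\nabla f_\rho\|_2=O(t^{-\gamma})$$
*for every $\gamma<\gamma^*$ and every stream in $\mathcal P_b$. If $\gamma>\gamma^*$, no tuning gives this bound on every stream in $\mathcal P_b$. In the norm of $\mathcal H$, no tuning does so for any $\gamma>0$.*

*Proof.* The upper bounds are given by Proposition 3.2, and the last assertion of (b) is Proposition 3.5(i). In case (a), all norms on $\mathcal H$ are equivalent.

For the remaining assertions, suppose that some tuning has expected $L^2$ error $o(t^{-\gamma^*})$ in case (a), or $O(t^{-\gamma})$ with $\gamma>\gamma^*$ in case (b), on every stream in $\mathcal P_b$. Since $P_0\in\mathcal P_b$, Proposition 3.4 applies.

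In case (a), parts (iii) and (iv) of that proposition give $\mathcal E_T\ge cT^{-2/(n+6)}$ for infinitely many $T$. Hence $\gamma^*<2/(n+6)$. In case (b), Propositions 3.4(iv) and 3.5(ii) give $1\ge\omega+\gamma(n+6)/2$ for every $\omega\in(0,2\gamma)$. Hence $\gamma^*<\gamma\le2/(n+10)$. In both cases, it follows that $b<\infty$ and $\gamma^*=\gamma_b$.

Define a stream $P_1$ with responses (3.3) as follows. If $t$ is large and $\sigma_t\ge t^{-2}$, take the two marginals of step $t$ from Lemma 3.6, with $\sigma=\sigma_t$ and $d=t^{-\gamma_b}$. At all other steps, use $\rho_X$ for both. The definition of $\gamma_b$ ensures that $P_1\in\mathcal P_b$. We claim that, on $P_1$,
$$\|\bar{\mathbf e}_t\|_{C^1}=o(t^{-\gamma_b}).\tag{3.6}$$

In case (a), this follows from the equivalence of norms. In case (b), by (2.1), it is enough to show that $H_t=1+\|\bar{\mathbf f}_t\|_{\mathcal H}$ grows at most polynomially. Proposition 3.4(ii) gives $\eta_t\le Ct^{2n+2}$ when $\sigma_t\ge t^{-2}$, while $\eta_t\mathbb E(w|v|^2)\le C\tau_t$ at the other steps. Thus $\eta_t\mathbb E(w|v|^2)\le Ct^{2n+2}$ for all $t$. Since $\|\bar{\mathbf f}_t\|_2$ is bounded, (2.1) gives $\|\bar{\mathbf f}_t\|_{C^1}\le CH_t^{1/2}$. Taking expectations in (2.2), and recalling that $\eta_t\lambda_t\to0$, we obtain
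$$H_{t+1}\le H_t+Ct^{2n+2}H_t^{1/2}$$
for large $t$. Therefore $H_t^{1/2}=O(t^{2n+3})$, which proves (3.6).

Now put $\bar\xi_t=\langle\bar{\mathbf e}_t,\mathbf g\rangle$. By Lemma 3.3(i), $\bar\xi_t=o(t^{-\gamma_b})$ and $\langle\bar{\mathbf f}_t,\mathbf g\rangle>0$ for large $t$. Equation (2.4), Lemma 3.6 and (3.6) then give
$$\bar\xi_{t+1}-\bar\xi_t\le-c\tau_tt^{-\gamma_b}+Ct^{-2-\gamma_b}.$$
The last term accounts for the steps with $\sigma_t<t^{-2}$. At those steps, $B_t(\mathbf g)\le0$, the bound on $A_t$ holds by (2.5), and $\tau_t\le t^{-2}$ by Proposition 3.4(ii). Summing over $[T,2T)$ yields
$$c(2T)^{-\gamma_b}S_T\le\bar\xi_T-\bar\xi_{2T}+CT^{-1-\gamma_b}=o(T^{-\gamma_b}).$$
Thus $S_T\to0$, contrary to Proposition 3.4(iii). □

Comparing the two terms in $\gamma^*$ gives the exact polynomial replacement for exponential convergence of the marginals.

**Corollary 3.8.** *Put $k=6$ in case (a) of Theorem 3.7 and $k=10$ in case (b). The best exponent on $\mathcal P_b$ equals the best exponent for i.i.d. data if and only if*
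$$b\ge\frac{(n+1)(n+s)}{2n(n+k)}.$$
*This threshold is less than $1/2$ and tends to $1/2$ as $n\to\infty$.*

**Remark 3.9.** Theorem 3.4 of [2] takes $\lambda_t=\lambda_1t^{-\beta}$, $\eta_t=\eta_1t^{-\theta}$ and $\sigma=t^{-3\beta/2}$, where $0<2\beta<\theta<1/2$. It states that $\mathbb E\|\mathbf e_t\|_{\mathcal H}=O(t^{-\min\{\beta/2,\,\theta/2-\beta\}})$. The stream $P_0$ satisfies its hypotheses. However, on that stream, once $\eta_t\lambda_t\le1$,
$$\|\bar{\mathbf f}_{t+1}\|_{\mathcal H}\le(1-\eta_t\lambda_t+C\eta_t\sigma^{n+2})\|\bar{\mathbf f}_t\|_{\mathcal H}+C\eta_t\sigma^{n+2}.$$
Since $\sigma^{n+2}/\lambda_t\to0$ and $\sum_t\eta_t\lambda_t=\infty$, the mean iterate tends to $0$ instead of $\nabla F$. The same happens if $\sigma$ is held at $T^{-3\beta/2}$ throughout a run of length $T$.

By Theorem 3.7, normalizing the weights or choosing another tuning does not restore the stated range of exponents. Exponents near $1/12$ are impossible for inhomogeneous polynomial kernels when $n\ge19$. For Gaussian kernels, no positive exponent is possible in the RKHS norm for any $n\ge2$.

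## 4. Conclusions

For the smooth kernels and regular limiting densities of Theorem 3.7, we have determined the best learning exponent of algorithm (2.2) and the exact drift threshold for retaining its i.i.d. exponent. Below that threshold, two atoms in each marginal are enough to produce the worst case, even though every marginal dominates half of the limiting distribution. The lower bounds apply to the last iterate with deterministic, horizon-independent parameters. It would be interesting to know the corresponding exponents for averaged iterates, parameters chosen from the data, and kernels of finite smoothness.
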